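# GENIE: Gini-Efficient Nested-Interval Estimation of Online Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner whose loss function moves by at most $\beta_t$ at step $t$ can be evaluated on its own training stream. The OEUVRE estimator does this by combining two scores per sample linearly, and its mean squared error scales with $\beta_t$ times the standard deviation of the loss. We ask which feature of the loss distribution really governs the problem, and whether two scores are enough. For bounded losses and $t\beta_t\to\infty$, we prove that the local minimax mean squared error is asymptotically $\beta_t\,\mathbb E|X-X'|$, where $X,X'$ are two independent losses of the current model. This Gini mean difference can be arbitrarily smaller than the standard deviation. A nonlinear two-score estimator, GENIE, attains the bound. No estimator improves on it, even with all the data and the ability to rerun the learner. For small losses, GENIE beats every linear out-of-sample estimator by a polynomial factor. We also find the sharp minimax constant, $2/\sqrt3$, under OEUVRE's original variance assumptions.

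## 1 Introduction

Deciding whether to deploy a model or keep training it requires an estimate of its present expected loss. With a test set, the price of this estimate is well understood. If the loss of the model has law $F$, then $n$ fresh samples give mean squared error (MSE) $\operatorname{Var}(F)/n$. An online learner usually has no test set, since each sample is scored and then used for training.

Pardeshi, Wilder and Singh [1] showed that stability can take the place of a test set. Their estimator, OEUVRE, scores each sample on the current model and on the previous one. Suppose that the loss has standard deviation at most $b$ and its one-step change has standard deviation at most $\sigma$. Their variance bound then settles at $\sigma(2b-\sigma)\approx2b\sigma$. They obtain $\sigma$ from uniform stability, which bounds the change of the loss at every point by $\beta$.

This leaves open how much test data uniform stability is worth. A linear estimator uses stability only through second moments, and it is unclear whether a pointwise bound carries more information. It is also unclear whether a third score, or a stored copy of the data, would help.

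We settle both questions. At time $T$, provided that $T\beta_T\to\infty$, the best achievable MSE near a loss law $F$ is asymptotically

$$\beta_T\operatorname{Gini}(F),\qquad \operatorname{Gini}(F):=\mathbb E|X-X'|,\quad X,X'\overset{\text{iid}}\sim F .$$

To interpret this, write the test-set error as $\mathbb E(X-X')^2/(2n)$. Our formula replaces $n$ by $|X-X'|/(2\beta_T)$, the number of steps that two equal losses need in order to drift that far apart.

The upper bound comes from Gini-Efficient Nested-Interval Estimation (GENIE). Stability turns each past score into an interval containing the current loss at the same point, and these intervals are nested. GENIE clips a forecast of the loss into them. The lower bound comes from a learner that reveals its final loss as late as stability permits. Table 1 summarizes the consequences.

| Setting | OEUVRE guarantee | Sharp minimax MSE |
|---|---|---|
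| Uniform stability, loss law near $F$ | $2\beta\operatorname{sd}(F)$ | $\beta\operatorname{Gini}(F)$ |
| The case $F=\operatorname{Ber}(\mu)$ | $2\beta\sqrt{\mu(1-\mu)}$ | $2\beta\mu(1-\mu)$ |
| Uniform stability, all losses in $[0,1]$ | $\beta$ | $\beta/2$ |
| Variance bounds $b^2,\sigma^2$ only | $2b\sigma$ | $2b\sigma/\sqrt3$ |

*Table 1: Leading terms. The middle column is the steady state of the bound in [1], with the most favorable admissible $b$.*

## 2 Related Work

Prequential evaluation [2] averages test-then-train scores, possibly with windows or fading factors [3]. Martingale arguments relate such averages to the average risk of past models [4]. Our target is the risk of the last model. The closest work is [1], from which we take the setting, the two scores and the telescoping martingale. Its recursion has the form of the STORM gradient estimator [5]. The cram method [6] telescopes in a similar way but scores each update on all later samples, and its asymptotic theory requires one-step changes of order $o(t^{-1-\delta})$. All these estimators are linear in the scores, and Proposition 4 applies to each of them.

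The stability notion in [1] compares consecutive models, as in [7]. It differs from that of Bousquet and Elisseeff [8], because it does not limit the influence of an old sample on the current model. Our lower bound exploits this freedom.

Nachum, Urbanke and Weinberger [9] prove lower bounds for risk estimation by $k$-fold cross-validation. Ours holds for all estimators and borrows three tools. Selecting coordinates on which the earlier samples are uninformative is familiar from stochastic convex optimization [10, 11]. Merging two masses by a fair lottery is the basic step of pivotal sampling [12]. The final step is the van Trees inequality [13].

The continuous ranked probability score (CRPS) and its relation to the Gini mean difference are standard in forecasting [14]. The inequality $\operatorname{Gini}\le 2\operatorname{sd}/\sqrt3$, with equality for uniform laws, is classical [15]. We know of no earlier appearance of these quantities as efficiency bounds for online evaluation.

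## 3 Problem Setup

Samples $z_1,z_2,\dots$ are i.i.d. from $\mathcal D$ and generate the filtration $(\mathcal F_t)$. The model trained on $z_1,\dots,z_{t-1}$ has loss function $\ell_t$. For a fresh $Z\sim\mathcal D$ we assume $\mathbb E\,\ell_t(Z)^2<\infty$. For a possibly random function $g$, we write $\mathcal Dg$ and $\operatorname{Var}_{\mathcal D}(g)$ for the mean and variance of $g(Z)$ with $g$ held fixed.

Let $F_t$ be the law of $\ell_t(Z)$ given $\mathcal F_{t-1}$. The task is to estimate $\mu_T=\mathcal D\ell_T$ from $z_1,\dots,z_T$, where $T\ge2$. We identify laws with their distribution functions and write $W_1(F,G)=\int|F-G|$.

The learner is *$(\beta_t)$-uniformly stable* if $\sup_z|\ell_t(z)-\ell_{t-1}(z)|\le\beta_t$ for all $2\le t\le T$ and all data sequences. The sequence $(\beta_t)$ is positive, deterministic and known, and it satisfies

$$\beta_t\downarrow0,\qquad t\beta_t\ \text{is nondecreasing}.\tag{1}$$

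This covers $\beta_t=ct^{-\alpha}$ for $0<\alpha\le1$, including the rates $t^{-1/2}$ and $t^{-1}$ listed for standard algorithms in [1].

We use the score $\operatorname{CRPS}(G,x)=\int(G(y)-\mathbf 1\{x\le y\})^2dy$. Since $\operatorname{Gini}(F)=2\int F(1-F)$, expanding the square gives

$$\mathbb E_{X\sim F}\operatorname{CRPS}(G,X)=\tfrac12\operatorname{Gini}(F)+\int(G-F)^2.\tag{2}$$

### 3.1 The GENIE Estimator

When unrolled, OEUVRE is $\sum_{t\le T}(w_t\ell_t-w_{t-1}\ell_{t-1})(z_t)$ for deterministic weights $0=w_0\le\dots\le w_T=1$. Unbiasedness survives if $\ell_1,\dots,\ell_T$ are replaced by any predictable functions ending at $\ell_T$. For triangular weights, the error has a simple exact form.

**Lemma 1 (Variance identity).** *Let $x_t$ be $\mathcal F_{t-1}$-measurable square-integrable functions with $x_T=\ell_T$. For an integer $1\le m\le T$, put $w_t=(1-(T-t)/m)_+$, $g_t=w_tx_t-w_{t-1}x_{t-1}$ and $L=\sum_{t=1}^Tg_t(z_t)$. Then $\mathbb E(L-\mu_T)=0$ and*

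$$\mathbb E(L-\mu_T)^2=\mathbb E\Big[\frac{\operatorname{Var}(F_T)}m+\sum_{t=2}^Tw_tw_{t-1}\operatorname{Var}_{\mathcal D}(x_t-x_{t-1})\Big].$$

The proof is in Appendix A.1. The lemma suggests looking for a predictable route to $\ell_T$ that moves less than the learner does. Define

$$B_t=\sum_{s=t+1}^T\beta_s,\qquad I_t(z)=[\ell_t(z)-B_t,\ \ell_t(z)+B_t].$$

Uniform stability says precisely that $I_1(z)\supseteq\dots\supseteq I_T(z)=\{\ell_T(z)\}$. Write $\operatorname{clip}(c,I)$ for the point of $I$ nearest to $c$. Given a law $G$, which we call the *forecast*, GENIE is

$$\phi^G_t(z)=\int\operatorname{clip}(c,I_t(z))\,dG(c),\qquad L^G_T=\frac1T\sum_{t=1}^T\big[t\,\phi_t^G(z_t)-(t-1)\,\phi^G_{t-1}(z_t)\big].\tag{3}$$

It sees $z_t$ only through $\ell_t(z_t)$ and $\ell_{t-1}(z_t)$.

**Theorem 2 (Finite-sample bound).** *For every uniformly stable learner and every deterministic $G$, we have $\mathbb E(L_T^G-\mu_T)=0$ and*

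$$\begin{aligned}\mathbb E(L^G_T-\mu_T)^2&\le\frac{\mathbb E\operatorname{Var}(F_T)}T+2\beta_T\,\mathbb E\operatorname{CRPS}(G,\ell_T(Z))\\&=\mathbb E\Big[\frac{\operatorname{Var}(F_T)}T+\beta_T\operatorname{Gini}(F_T)+2\beta_T\int(G-F_T)^2\Big].\end{aligned}$$

The proof is in Appendix A.2. The first term is the error of a fresh test set of size $T$. The second is the cost of a moving model, and the third is the cost of a poor forecast. The loss laws of the earlier models do not appear.

**Choice of $G$.** For losses in $[0,1]$, the forecast $\operatorname{Ber}(1/2)$ has CRPS identically $1/4$. Its MSE is therefore at most $1/(4T)+\beta_T/2$. For nonnegative losses, the forecast $\delta_0$ gives $\phi_t=(\ell_t-B_t)_+$ and $\operatorname{CRPS}(\delta_0,x)=x$. This choice adapts to small losses.

**Corollary 3 (Small losses).** *Let the losses lie in $[0,1]$, and put $L=L_T^{\delta_0}$ and $\kappa=2\beta_T+1/T$. Then $\mathbb E(L-\mu_T)^2\le\kappa\,\mathbb E\mu_T$. For every real $\lambda$,*

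$$\mathbb E\exp\big\{(\lambda L-(e^\lambda-1)\mu_T)/\kappa\big\}\le1.$$

*In particular, $\mu_T\le1.6\,(L+\kappa\log(1/\delta))$ with probability at least $1-\delta$.*

This is also proved in Appendix A.2. Although $B_t$ depends on $T$, the horizon need not be known in advance.

> **Algorithm 1: GENIE with $G=\delta_0$, for nonnegative losses.**
> Start with $S=0$ and an empty min-heap of (key, weight) pairs. For $t=1,2,\dots$:
> 1. If $t\ge2$, insert $(\ell_{t-1}(z_t)+S,\,-(t-1))$ and then add $\beta_t$ to $S$.
> 2. Insert $(\ell_t(z_t)+S,\ t)$.
> 3. Remove all pairs whose key is at most $S$.
> 4. Output $t^{-1}\sum\text{weight}\cdot(\text{key}-S)$, using running sums.

An update takes amortized time $O(\log t)$. More generally, if the losses and $G$ live on $[0,1]$, every bracket in (3) with $B_t\ge1$ equals the mean of $G$. Only the last $\lceil1/\beta_T\rceil$ pairs of scores are then needed.

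## 4 Comparison with Linear Estimators

Call an estimator *linear* if it equals $\sum_{s\le t\le T}a_{st}\ell_s(z_t)$ for deterministic coefficients summing to one. Such an estimator may score each sample on every model that was not trained on it. The class includes prequential averages, sliding windows, fading factors, cram, and OEUVRE with any predetermined weights.

**Proposition 4.** *Let $F$ have standard deviation $b\ge\beta_T$, with $\lceil2b/\beta_T\rceil\le T$. There is a uniformly stable instance with $F_T=F$ on which every linear estimator has MSE at least $b\beta_T/6$. Its losses satisfy $\ell_T\le\ell_t\le\ell_T+3b$.*

The proof is in Appendix A.3. For example, take $\beta_t=t^{-1/2}$ and let $F$ be the law of $\frac12\operatorname{Ber}(T^{-1/2})$. The losses lie in $[0,1]$ for large $T$. Every linear estimator, even one tuned to this instance, has MSE $\Omega(T^{-3/4})$. Algorithm 1 has MSE $O(T^{-1})$ by Corollary 3.

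## 5 Optimality

### 5.1 Uniform Stability

Let $\mathcal P_T(F,\epsilon)$ consist of all pairs of a $(\beta_t)$-uniformly stable learner and a distribution $\mathcal D$, with losses in $[0,1]$, such that $W_1(F_T,F)\le\epsilon$ almost surely. The local minimax risk is

$$\mathcal R_T(F,\epsilon)=\inf_{\widehat L}\ \sup_{\mathcal P_T(F,\epsilon)}\mathbb E(\widehat L-\mu_T)^2.$$

The estimator may depend arbitrarily on $z_1,\dots,z_T$, the learner and the loss. In particular, it may use in-sample scores, retraining and cross-validation.

**Theorem 5 (Lower bound).** *Let $F$ be a law on $[0,1]$ that is not a point mass. For every $\epsilon>0$, as $T\to\infty$,*

$$\mathcal R_T(F,\epsilon)\ge(1-o(1))\max\Big\{\frac{\operatorname{Var}(F)}T,\ \beta_T\operatorname{Gini}(F)\Big\}.$$

The proof is in Appendix A.4. With $n$ steps left, the final losses still possible at a given point must fit in an interval of length $2n\beta_T$. The hard learner keeps its options open until this constraint binds, and then holds a lottery between the two extreme values. Only the samples that arrive afterwards reveal the odds of that lottery. The resulting estimation errors add up to the Gini mean difference.

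### 5.2 $L^2$ Stability

The same construction determines the sharp constant under the variance assumptions of [1].

**Theorem 6.** *Fix $b>0$, and let $(\sigma_t)$ satisfy (1) with $t\sigma_t\to\infty$. Consider all instances with $\operatorname{Var}_{\mathcal D}(\ell_t)\le b^2$ and $\operatorname{Var}_{\mathcal D}(\ell_t-\ell_{t-1})\le\sigma_t^2$ for all $t\le T$ and all histories. The minimax MSE over all estimators is*

$$\big(2/\sqrt3+o(1)\big)\,b\sigma_T.$$

*It is attained by OEUVRE with the triangular weights of Lemma 1 and $m=\lceil\sqrt3\,b/\sigma_T\rceil$.*

The proof is in Appendix A.5. When only variances are constrained, a linear two-score estimator is optimal, and the least favorable loss law is uniform.

## 6 Adaptive Forecast Estimation

The bound in Theorem 2 is smallest when $G=F_T$, which is unknown. Let $\widehat G$ be the empirical law of the last $k=\min\{T,\lceil\beta_T^{-2/3}\rceil\}$ prequential losses $\ell_t(z_t)$. *Adaptive GENIE* is $\widehat L_T=L_T^{\widehat G}$. It uses these scores twice and need not be unbiased, but the reuse has no first-order cost. Put

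$$V_T(F)=\frac{\operatorname{Var}(F)}T+\beta_T\operatorname{Gini}(F),\qquad r_T=\frac1{2\sqrt k}+k\beta_T,$$

and note that $r_T\to0$.

**Theorem 7.** *There is an absolute constant $C$ such that, for every uniformly stable learner with losses in $[0,1]$ and every law $F$ on $[0,1]$,*

$$\sqrt{\mathbb E(\widehat L_T-\mu_T)^2}\le\sqrt{V_T(F)}+C\sqrt{\beta_T+1/T}\ \big(\mathbb EW_1(F_T,F)+r_T\big)^{1/5}.$$

The proof is in Appendix A.6. If $F$ is not a point mass, then $V_T(F)\ge c_F(\beta_T+1/T)$ for some $c_F>0$. The MSE on $\mathcal P_T(F,\epsilon)$ is thus at most $V_T(F)\,(1+C_F(\epsilon+r_T)^{1/5})^2$. Together with Theorem 5, this gives our main result.

**Theorem 8 (Efficiency).** *Let $F$ be a law on $[0,1]$ that is not a point mass. If $t\beta_t\to\infty$, then*

$$\lim_{\epsilon\downarrow0}\liminf_{T\to\infty}\frac{\mathcal R_T(F,\epsilon)}{\beta_T}=\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(F,\epsilon)}{\beta_T}=\operatorname{Gini}(F).$$

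*Adaptive GENIE attains this value for all such $F$ simultaneously. If $t\beta_t$ is bounded, its worst-case MSE is within a factor $2$ of $\mathcal R_T(F,\epsilon)$ in the same double limit.*

## 7 Discussion

When $T\beta_T\to\infty$, uniform stability is worth a test set of size $\operatorname{Var}(F)/(\beta_T\operatorname{Gini}(F))$. For Bernoulli losses this is $1/(2\beta_T)$, whatever the error rate. Two scores per sample extract all of this value.

The lower bounds concern the class of stable learners and use a very large finite sample space, so a particular algorithm may have further structure that permits faster estimation. A factor of two remains at $\beta_t\asymp1/t$. GENIE requires a valid deterministic bound $\beta_t$, and overstating it inflates the stability terms of Theorem 2 in proportion. It also stores $O(1/\beta_T)$ numbers, where OEUVRE stores $O(1)$. We do not know whether constant memory is compatible with efficiency, and we have not evaluated GENIE experimentally.

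# Supplement

## A Deferred Proofs

### A.1 Proof of Lemma 1

The functions $g_t$ are predictable and sum to $\ell_T$. Hence

$$L-\mu_T=\sum_t\big(g_t(z_t)-\mathcal Dg_t\big)$$

is a sum of martingale differences. It has mean zero and second moment $\mathbb E\sum_t\operatorname{Var}_{\mathcal D}(g_t)$.

Every quadratic form $Q$ satisfies

$$Q(wx-w'x')=ww'Q(x-x')+(w-w')\big(wQ(x)-w'Q(x')\big).$$

We have $w_t=0$ for $t\le T-m$, and $w_t-w_{t-1}=1/m$ afterwards. The last term therefore telescopes, giving

$$\sum_{t=1}^TQ(g_t)=\frac{Q(x_T)}m+\sum_{t=2}^Tw_tw_{t-1}Q(x_t-x_{t-1}).\tag{4}$$

Take $Q=\operatorname{Var}_{\mathcal D}$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Fix the data and a point $z$, and suppress $z$ from the notation. For an interval $I=[l,r]$ we have $\int_I\mathbf 1\{c\le y\}\,dy=r-\operatorname{clip}(c,I)$. Apply this on $I_t$ with $c\sim G$ and with $c=\ell_T\in I_t$, and subtract:

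$$\ell_T-\phi^G_t=\int_{I_t}\big(G(y)-\mathbf 1\{\ell_T\le y\}\big)\,dy.$$

The sets $E_t=I_{t-1}\setminus I_t$ are disjoint and have measure $2\beta_t$. Thus

$$\phi_t^G-\phi_{t-1}^G=\int_{E_t}\big(G(y)-\mathbf 1\{\ell_T\le y\}\big)\,dy.\tag{5}$$

With $w_t=t/T$, condition (1) gives $w_tw_{t-1}\beta_t\le\beta_T$. By Cauchy–Schwarz,

$$\sum_{t=2}^Tw_tw_{t-1}(\phi_t^G-\phi^G_{t-1})^2\le2\beta_T\sum_{t=2}^T\int_{E_t}\big(G(y)-\mathbf 1\{\ell_T\le y\}\big)^2dy\le2\beta_T\operatorname{CRPS}(G,\ell_T).$$

Integrate over $z$ and bound variances by second moments. Lemma 1 with $m=T$ and $x_t=\phi_t^G$ then gives unbiasedness and the inequality. The second form is (2). ∎

**Corollary 3.** The MSE bound follows from Theorem 2, since $\operatorname{Var}(F_T)\le\mu_T$ and $\operatorname{CRPS}(\delta_0,x)=x$.

For $\phi_t=(\ell_t-B_t)_+$, stability gives $0\le\phi_t-\phi_{t-1}\le2\beta_t$. Hence

$$g_t=w_{t-1}(\phi_t-\phi_{t-1})+\phi_t/T\in[0,\kappa].$$

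By convexity,

$$\mathbb E\big[e^{\lambda g_t(z_t)/\kappa}\mid\mathcal F_{t-1}\big]\le1+(e^\lambda-1)\mathcal Dg_t/\kappa\le\exp\{(e^\lambda-1)\mathcal Dg_t/\kappa\}.$$

So $\exp\{\sum_{s\le t}(\lambda g_s(z_s)-(e^\lambda-1)\mathcal Dg_s)/\kappa\}$ is a supermartingale. Since $\sum_{t\le T}\mathcal Dg_t=\mu_T$, the exponential bound follows. For the last claim, take $\lambda=-1$, apply Markov's inequality and use $(1-e^{-1})^{-1}<1.6$. ∎

### A.3 Proof of Proposition 4

Write $\beta=\beta_T$ and $n=\lceil2b/\beta\rceil$. Let $z=(X,\xi)$, where $X\sim F$ and $\xi\sim\operatorname{Ber}(1/2)$ are independent. Set

$$\ell_t(z)=X+\xi\beta\min\{T-t,n\}.$$

This sequence is uniformly stable and has $F_T=F$. It satisfies the stated bounds because $\beta n\le3b$.

A linear estimator takes the form $\sum_t(A_tX_t+C_t\xi_t)$, where $\sum_tA_t=1$ and $C_t=\beta nA_t$ for $t\le T-n$. Its MSE is

$$b^2\sum_tA_t^2+\frac14\sum_tC_t^2+\frac14\Big(\sum_tC_t\Big)^2.$$

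Let $\alpha=\sum_{t\le T-n}A_t$. Then $1-\alpha=\sum_{t>T-n}A_t$ is a sum of $n$ terms, and $\alpha\beta n=(\sum_tC_t)-\sum_{t>T-n}C_t$ is a sum of $n+1$ terms. By Cauchy–Schwarz, the MSE is at least

$$\frac{(1-\alpha)^2b^2}n+\frac{\alpha^2\beta^2n^2}{4(n+1)}\ge\Big(\frac n{b^2}+\frac{4(n+1)}{\beta^2n^2}\Big)^{-1}.$$

Since $2\le2b/\beta\le n\le3b/\beta$, each term in the last bracket is at most $3/(b\beta)$. ∎

### A.4 Proof of Theorem 5

Finitely supported laws are $W_1$-dense, and $\operatorname{Var}$ and $\operatorname{Gini}$ are $W_1$-continuous for laws on $[0,1]$. Also, $\mathcal P_T(F',\epsilon/2)\subseteq\mathcal P_T(F,\epsilon)$ whenever $W_1(F,F')\le\epsilon/2$. We may therefore assume that $F$ has $K+1\ge2$ atoms. Write $\beta=\beta_T$.

**Step 1: A tree of lotteries.** We build a binary tree of depth $K$ whose nodes $v$ carry laws $\nu_v$, with $F$ at the root. Let $l_v\le r_v$ be the extreme atoms of $\nu_v$ and put $D_v=r_v-l_v$. If $D_v=0$, then $v$ is a leaf with value $l_v$. Otherwise, let $p_v^-$ and $p_v^+$ be the masses at $l_v$ and $r_v$. The right child moves all the mass at $l_v$ to $r_v$, and the left child does the opposite.

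The *nominal path* starts at the root and turns right at $v$ with probability

$$q_v=p_v^+/(p_v^-+p_v^+).$$

Let $\pi_v>0$ be the probability that it visits $v$.

One step changes the law by $\zeta(\delta_{r_v}-\delta_{l_v})$, where $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=p_v^-p_v^+$. The laws along the path thus form a martingale. In particular, given a visit to $v$, the leaf value has law $\nu_v$.

For $j\in\{1,2\}$, the quadratic form $\frac12\iint|x-x'|^jd\nu(x)\,d\nu(x')$ drops in expectation by $p_v^-p_v^+D_v^j$ at $v$. It vanishes at the leaves. Summing over the internal nodes gives

$$\sum_v\pi_vp_v^-p_v^+D_v=\tfrac12\operatorname{Gini}(F),\qquad\sum_v\pi_vp_v^-p_v^+D_v^2=\operatorname{Var}(F).\tag{6}$$

For general turning probabilities $\theta=(\theta_v)$, let $\pi_v(\theta)$ be the visit probability and $\psi(\theta)$ the mean leaf value. Both are polynomials that do not depend on $T$. The means of the two children of $v$ differ by $(p_v^-+p_v^+)D_v$, so

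$$\partial_v\psi(q)=\pi_v(p_v^-+p_v^+)D_v>0.\tag{7}$$

**Step 2: Stable loss sequences.** Fix a root-to-leaf path $\omega$. For $t\le T$, let $v(t)$ be its first node with $D_v\le2(T-t)\beta$, and put

$$J_t=\big[r_{v(t)}-(T-t)\beta,\ \ l_{v(t)}+(T-t)\beta\big].$$

This interval is nonempty, and its midpoint $(l_{v(t)}+r_{v(t)})/2$ lies in $[0,1]$. Let $y_1(\omega)$ be the midpoint of $J_1$, and let $y_t(\omega)=\operatorname{clip}(y_{t-1}(\omega),J_t)$. Then $y_t\in[0,1]$, and $y_T$ is the leaf value.

Supports shrink along the path, so $J_{t-1}\subseteq J_t+[-\beta,\beta]$. Therefore $|y_t-y_{t-1}|\le\beta$.

For internal nodes define

$$n_v=\min\{T,\lceil D_v/(2\beta)\rceil\}.$$

These numbers are nonincreasing along paths. The value $y_t(\omega)$ depends only on the turns of $\omega$ at nodes with $D_v>2(T-t)\beta$. Every such node satisfies $T-n_v\le t-1$.

**Step 3: The distributions and the learner.** Let $N=T^3$, and let $\rho>0$ be a small constant with $K\rho\le\epsilon$. For each internal node $v$ and each word $h\in[N]^{T-n_v}$, introduce a parameter

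$$\theta_{v,h}\in[q_v-\rho,q_v+\rho]\subset(0,1).$$

A sample is generated as follows.

1. Draw a tag $\tau$ uniformly from $[N]$.
2. Given $\tau$, flip independent coins $\xi_{v,h}$. The bias is $\theta_{v,h}$ if $\tau$ does not occur in $h$, and $q_v$ otherwise.
3. For each $\mathbf s\in[N]^{T-1}$, let $\omega^{\mathbf s}$ be the path that turns at $v$ according to $\xi_{v,(s_1,\dots,s_{T-n_v})}$.
4. Record only $z=(\tau,(\omega^{\mathbf s})_{\mathbf s})$.

The sample space is the finite set of possible records. It does not depend on the parameters.

After seeing tags $\tau_1,\dots,\tau_{t-1}$, the learner uses the loss $\ell_t(z)=y_t(\omega^{\mathbf s})$, where $\mathbf s$ is any word beginning with these tags. By Step 2, the choice of continuation is irrelevant, and the learner is uniformly stable because $\beta\le\beta_t$. The learner does not depend on the parameters. It can be realized in supervised learning with input $z$, prediction $\ell_t(z)$, label $0$ and absolute loss.

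Every coin at $v$ has bias within $\rho$ of $q_v$. By coupling, each $\omega^{\mathbf s}$ is within total variation distance $K\rho$ of the nominal path. Hence $W_1(F_T,F)\le K\rho$, and all these instances lie in $\mathcal P_T(F,\epsilon)$.

**Step 4: The information in the data.** Give the parameters independent priors. We use translates of one $C^1$ density on $[-\rho,\rho]$ that vanishes at the endpoints and has finite Fisher information $\mathcal J$, such as a squared cosine.

The tags $\tau_1,\dots,\tau_T$ are independent of the parameters, and they are distinct with probability at least $1-1/T$. Condition on distinct values of the tags, and put

$$\mathbf s=(\tau_1,\dots,\tau_{T-1}),\qquad\theta_v=\theta_{v,(\tau_1,\dots,\tau_{T-n_v})}.$$

Condition also on all parameters other than $\theta=(\theta_v)$. This vector retains its product prior. A fresh tag occurs in $\mathbf s$ with probability at most $T^{-2}$, so

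$$|\mu_T-\psi(\theta)|\le T^{-2}.\tag{8}$$

Given its tag, the probability of a record is the product of the probabilities of the coin outcomes that its paths use. Whether a path $\omega^{\mathbf s'}$ visits $v$ depends on $\mathbf s'$ only through its first $T-n_v$ letters, because $n_v$ is nonincreasing along paths. A sample therefore uses the coin indexed by $(v,(\tau_1,\dots,\tau_{T-n_v}))$ exactly when its path $\omega^{\mathbf s}$ visits $v$.

For samples $t\le T-n_v$, this coin has the known bias $q_v$. For each of the last $n_v$ samples it has bias $\theta_v$, and the corresponding coins at all ancestors $u$ of $v$ have biases $\theta_u$. Each of these samples thus visits $v$ with probability $\pi_v(\theta)$.

Writing $\xi_{t,v}$ for this coin in sample $t$, the likelihood score for $\theta_v$ is

$$\sum_{t>T-n_v}\mathbf 1\{\text{the path }\omega^{\mathbf s}\text{ of }z_t\text{ visits }v\}\,\frac{\xi_{t,v}-\theta_v}{\theta_v(1-\theta_v)}.$$

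The summands are centered, and different samples are independent. Within one sample, a path cannot visit two incomparable nodes, and a coin is independent of those at its ancestors. The Fisher information matrix $\mathcal I(\theta)$ is therefore diagonal, with entries

$$\mathcal I_v(\theta)=\frac{n_v\pi_v(\theta)}{\theta_v(1-\theta_v)}.\tag{9}$$

**Step 5: The van Trees bound.** For any estimator $\widehat L$ and any vector $e$, the van Trees inequality [13] states that

$$\mathbb E(\widehat L-\psi(\theta))^2\ge\frac{(\mathbb E\,e^\top\nabla\psi(\theta))^2}{\mathbb E\,e^\top\mathcal I(\theta)e+\mathcal J\|e\|^2}.$$

To verify it in our finite model, let $U=e^\top\nabla_\theta\log(\text{prior}\times\text{likelihood})$. Integration by parts gives $\mathbb E[(\widehat L-\psi)U]=\mathbb E\,e^\top\nabla\psi$. The denominator equals $\mathbb EU^2$, and Cauchy–Schwarz applies.

Choose $e_v=\partial_v\psi(q)/\mathcal I_v(q)$. By (7) and (9),

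$$e^\top\nabla\psi(q)=e^\top\mathcal I(q)e=\sum_v\frac{\pi_vp_v^-p_v^+D_v^2}{n_v}=:\Lambda_T.$$

Fix $\eta\in(0,1)$. For all sufficiently small $\rho$, independently of $T$, the support of the prior satisfies

$$\partial_v\psi(\theta)\ge(1-\eta)\partial_v\psi(q),\qquad\mathcal I_v(\theta)\le(1+\eta)\mathcal I_v(q).$$

Every $n_v$ tends to infinity and $e_v=O(1/n_v)$, so $\|e\|^2=o(\Lambda_T)$. Hence

$$\mathbb E(\widehat L-\psi(\theta))^2\ge\frac{(1-\eta)^2}{1+\eta+o(1)}\,\Lambda_T,$$

uniformly over the values on which we conditioned. Since $n_v\le T$ and $n_v\le(1+o(1))D_v/(2\beta)$, the identities (6) give

$$\Lambda_T\ge(1-o(1))\max\{\operatorname{Var}(F)/T,\ \beta\operatorname{Gini}(F)\}.$$

We may assume $\widehat L\in[0,1]$. By (8), replacing $\psi(\theta)$ with $\mu_T$ then changes the squared error by at most $2T^{-2}=o(\Lambda_T)$. Removing the conditioning costs a factor $1-1/T$. The worst-case risk is at least the Bayes risk, and $\eta$ was arbitrary. ∎

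### A.5 Proof of Theorem 6

**Upper bound.** We have $m\to\infty$ and $m=o(T)$. By (1), $\sigma_t\le(1+o(1))\sigma_T$ uniformly over $T-m<t\le T$. Since $\sum_{j=1}^mj(j-1)/m^2\le m/3$, Lemma 1 with $x_t=\ell_t$ bounds the MSE by

$$\frac{b^2}m+(1+o(1))\frac{m\sigma_T^2}3=\Big(\frac2{\sqrt3}+o(1)\Big)b\sigma_T.$$

**Lower bound.** Let $F$ be uniform on $\{0,1/K,\dots,1\}$. Rescaling the losses leaves the ratio of the minimax risk to $b\sigma_T$ unchanged, so we may take $b=\operatorname{sd}(F)+1/K$. Use the instances of Appendix A.4 with $\beta=\sigma_T$. They satisfy the bound on the increments. It remains to check that $\operatorname{Var}_{\mathcal D}(\ell_t)\le b^2$ for all $t$.

We claim that the number of right turns among the first $j$ turns of the nominal path is uniform on $\{0,\dots,j\}$. After $1\le j<K$ turns, the last winning atom holds $j+1$ units of mass and every other atom holds one. The next turn therefore repeats the previous one with probability $(j+1)/(j+2)$.

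Let $R_j(i)$ and $R'_j(i)$ be the probabilities of making $i$ right turns in $j$ steps, with the last turn to the right and to the left respectively. Then

$$R_j(i)=\frac i{j(j+1)},\qquad R_j'(i)=\frac{j-i}{j(j+1)},\qquad0\le i\le j.$$

This holds for $j=1$. For the induction step, $R_{j+1}(0)=0$, and for $1\le i\le j+1$,

$$R_{j+1}(i)=\frac{(j+1)R_j(i-1)+R_j'(i-1)}{j+2}=\frac i{(j+1)(j+2)}.$$

The formula for $R'_{j+1}$ follows by symmetry. Adding the two formulas proves the claim.

All nodes at depth $j$ have $D_v=1-j/K$, so the depth $j$ of $v(t)$ depends only on $t$. The midpoint of $J_t$ is $\frac12+(i-j/2)/K$, where $i$ counts the right turns. By the claim, its standard deviation is at most $\operatorname{sd}(F)$.

If $j=0$, then $y_t=1/2$. If $j\ge1$, the definition of $v(t)$ shows that $J_t$ has length less than $1/K$. In both cases $\operatorname{sd}(y_t)\le\operatorname{sd}(F)+1/(2K)$ under the nominal path. A change of $K\rho$ in total variation raises the variance of a $[0,1]$-valued variable by at most $K\rho$. Hence $\operatorname{Var}_{\mathcal D}(\ell_t)\le b^2$ for small $\rho$.

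By Appendix A.4, the limit inferior of the minimax risk divided by $b\sigma_T$ is at least $\operatorname{Gini}(F)/(\operatorname{sd}(F)+1/K)$. As $K\to\infty$, this tends to $(1/3)/(1/\sqrt{12})=2/\sqrt3$. ∎

### A.6 Proof of Theorem 7

Write $\epsilon=\mathbb EW_1(F_T,F)\le1$. The letter $C$ denotes absolute constants.

**Step 1: The fixed forecast $F$.** The map $x\mapsto\operatorname{CRPS}(F,x)$ is $1$-Lipschitz. The squared distance to the mean of $F$ is $2$-Lipschitz on $[0,1]$. Theorem 2 and (2) thus give

$$\mathbb E(L_T^F-\mu_T)^2\le V_T(F)+2\epsilon(\beta_T+1/T).\tag{10}$$

**Step 2: Continuity in the forecast.** Put $M(c)=L_T^{\delta_c}$, a continuous function of $c\in[0,1]$. Fix $c,c'$ and set

$$x_t=\phi_t^{\delta_c}-\phi_t^{\delta_{c'}},\qquad g_t=w_tx_t-w_{t-1}x_{t-1},\qquad w_t=t/T.$$

Then $x_T=0$, and (5) gives $x_t-x_{t-1}=\int_{E_t}(\mathbf 1\{c\le y\}-\mathbf 1\{c'\le y\})\,dy$. Apply (4) with $Q(g)=g(z)^2$, followed by Cauchy–Schwarz as in Appendix A.2. For every $z$ and every data sequence,

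$$\sum_tg_t(z)^2\le u:=2\beta_T|c-c'|.$$

Since $\sum_tg_t=0$, we have $M(c)-M(c')=\sum_td_t$ with martingale differences $d_t=g_t(z_t)-\mathcal Dg_t$. They satisfy $|d_t|\le2\sqrt u$ and $\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\le u$. The Burkholder–Rosenthal inequality [16, Theorem 2.11] states that

$$\mathbb E\Big(\sum_td_t\Big)^4\le C\,\mathbb E\Big[\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2+\max_td_t^4\Big].$$

Hence $\mathbb E(M(c)-M(c'))^4\le C\beta_T^2|c-c'|^2$.

Let $\Delta_j$ be the largest absolute increment of $M$ between neighboring points of the dyadic grid of mesh $2^{-j}$. Summing fourth moments over the $2^j$ increments gives $\|\Delta_j\|_4\le C\sqrt{\beta_T}\,2^{-j/4}$. If $2^{-j-1}<|c-c'|\le2^{-j}$, dyadic chaining gives $|M(c)-M(c')|\le2\sum_{i\ge j}\Delta_i$. Therefore, for all $c,c'$ simultaneously,

$$|M(c)-M(c')|\le H|c-c'|^{1/5},\qquad H=4\sum_{i\ge0}2^{i/5}\Delta_i,\qquad\|H\|_4\le C\sqrt{\beta_T}.$$

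Now $L_T^G=\int M\,dG$ for every $G$ on $[0,1]$. Coupling $\widehat G$ and $F$ optimally and applying Jensen's inequality gives $|\widehat L_T-L_T^F|\le H\,W_1(\widehat G,F)^{1/5}$. By the Hölder and Jensen inequalities,

$$\|\widehat L_T-L_T^F\|_2\le C\sqrt{\beta_T}\,\big(\mathbb EW_1(\widehat G,F)\big)^{1/5}.\tag{11}$$

This step requires no independence between $\widehat G$ and $M$.

**Step 3: Accuracy of the forecast.** Let $\overline F=k^{-1}\sum_{t=T-k+1}^TF_t$. For each $y$, the difference $\widehat G(y)-\overline F(y)$ is an average of $k$ martingale differences, each of variance at most $1/4$. Integrating over $y\in[0,1]$ gives $\mathbb EW_1(\widehat G,\overline F)\le1/(2\sqrt k)$.

Stability gives $W_1(F_t,F_T)\le B_t$. For $T-k<s\le T$ we have $(s-T+k)/s\le k/T$, so (1) implies $(s-T+k)\beta_s\le k\beta_T$. Consequently,

$$W_1(\overline F,F_T)\le\frac1k\sum_{t=T-k+1}^TB_t=\frac1k\sum_{s=T-k+2}^T(s-T+k-1)\beta_s\le k\beta_T.$$

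Thus $\mathbb EW_1(\widehat G,F)\le\epsilon+r_T$. Combining (10) and (11) by the triangle inequality, and using $\sqrt\epsilon\le\epsilon^{1/5}$, proves the theorem. ∎
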